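# Minimax segmentation of watermarked texts whose patches end at stopping times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watermarks allow a verifier to find the parts of a document that a language model wrote. Existing guarantees for the endpoints of these patches treat the endpoints as fixed, although a patch usually ends because of what has been written. We determine the effect of this dependence. For every watermarking scheme and every class of next-token distributions, we define an information function $J$. In a text of length $n$, the minimax error for locating the end of a patch is of order $1/J(1)$ if the end is fixed, and of order $1/J(\log n)$ if it is a stopping time of the text. The constants are absolute, the lower bound covers all verifiers, and a linear-time algorithm attains the upper bound. The elevated alternatives hypothesis of Bonnerjee, Roy and Karmakar no longer ensures bounded error, and we give the necessary and sufficient condition that replaces it. When no token has probability above $1-\Delta$, stopping raises the error of the Gumbel watermark from $\Delta^{-1}$ to $\Delta^{-1}\min\{\log n,\Delta^{-1},V\}$, where $V$ is the dictionary size. The inverse transform watermark keeps the rate $\Delta^{-1}$. We also construct an unbiased watermark whose risk under stopping matches, as $\Delta\to0$, the best risk that any unbiased watermark can achieve for fixed ends.

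## 1 Introduction

Many documents now combine human writing with the output of a large language model (LLM). A watermark makes the two distinguishable by coupling each generated token to a pseudo-random key (Aaronson, 2023; Kirchenbauer et al., 2023; Kuditipudi et al., 2024). A verifier who holds the keys can then compute pivot statistics, whose law on human text is known (Li et al., 2025).

Locating the watermarked passages was studied by Li et al. (2024) and Zhao et al. (2024). Bonnerjee, Roy and Karmakar (2025), henceforth BRK, treat it as an epidemic change-point problem with irregular signals, building on Kley et al. (2024). Their main hypothesis, *elevated alternatives*, asks that the mean score exceed its null value by some $d>0$ for every next-token distribution (NTP). Under this hypothesis they locate each patch to within $O_{\mathbb P}(1)$ tokens, however the NTPs depend on the earlier text. Lower bounds are known for related problems. Li et al. (2026) give one for a fixed change point observed through a given detector, and Blanchet et al. (2026) find phase transitions for token-by-token localization. For detection, Lattimore (2026) shows that the Gumbel watermark is nearly optimal among model-agnostic schemes when the NTPs are i.i.d.

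In BRK the NTPs may depend on the text, but the endpoints may not. Yet generation ends at an end-of-sequence token, at a stop string, or when the reader has seen enough. Each of these is a stopping time. Data-dependent change times appear in sequential analysis (Moustakides, 2008; Niesen and Tchamkerten, 2009), and the labels in Blanchet et al. (2026) may depend on the earlier text. We know of no earlier analysis of their effect on the minimax error of segmentation. Our contributions are as follows.

First, in §2, we show that a simple stop string makes the single-patch estimator of BRK err by order $\log n$, even though the writer never sees a key.

Second, in §3, we determine the minimax error under stopping for an arbitrary scheme, up to absolute constants (Theorem 3.1). This is our main result. It identifies exactly when bounded error is possible. It also yields a scheme with elevated alternatives for which *every* verifier errs by order $\log n$.

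Third, in §4, we attain the bound in linear time for an unknown number of patches. Only the ends of the patches are affected by stopping.

Finally, in §5, we evaluate the bound for the two schemes that serve as examples in BRK. They have the same rate for fixed ends, but under stopping the Gumbel watermark can be quadratically worse. We then construct a watermark with asymptotically optimal risk, including the constant. The proofs are in the Appendix.

### 1.1 Notations

We write $(s,t]=\{s+1,\dots,t\}$, and $\mathbf e_w$ for the point mass at $w$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Laws are identified with their densities, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use the subadditivity of $H^2$ over products and the standard inequalities
$$\mathrm{TV}\le H,\qquad H^2\le 2\,\mathrm{TV},\qquad H^2\le \mathrm{KL}\le\chi^2,\qquad \big|\sqrt{f(A)}-\sqrt{g(A)}\big|\le H(f,g).\tag{1.1}$$
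Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

## 2 Watermark segmentation: optional stopping perspective

The dictionary $\mathcal W$ has $V\ge2$ tokens, and the keys $\zeta_t$ are i.i.d. with law $\nu$. Given an NTP $P$ and a key $z$, the *decoder* outputs $w$ with probability $S(w\mid P,z)$. Put
$$\bar P_w=\int S(w\mid P,z)\,\nu(dz),\qquad g_{P,w}(z)=S(w\mid P,z)/\bar P_w\quad\text{when }\bar P_w>0.$$
Thus $g_{P,w}$ is the density of the key given the token. The decoder is *unbiased* if $\bar P=P$ for all $P$. The verifier sees all tokens $\omega_{1:n}$ and all keys $\zeta_{1:n}$, and knows $S$ and a class $\mathcal P$ of possible NTPs.

**Assumption 2.1 (Keyless writer).** The writer has private randomness $\xi$. Let $\mathcal G_t=\sigma(\xi,\omega_{1:t})$ and $\mathcal F_t=\sigma(\xi,\omega_{1:t},\zeta_{1:t})$. The label $\theta_t\in\{0,1\}$ and the NTP $P_t$ are $\mathcal G_{t-1}$-measurable, and $\zeta_t$ is independent of $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$ and $\zeta_t$,
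$$\omega_t\sim\begin{cases}S(\cdot\mid P_t,\zeta_t)\ \text{ with }P_t\in\mathcal P,&\theta_t=1,\\ P_t,&\theta_t=0.\end{cases}$$

The patches $(L_k,R_k]$, $k\le K$, are the maximal runs on which $\theta_t=1$. Their endpoints are stopping times of $(\mathcal G_t)$. Deterministic endpoints give the model of BRK. The variable $\xi$ is only a convenience: in a lower bound it can be fixed at its worst value, which leaves a single language model and a deterministic stopping rule.

**Lemma 2.1.** *Given $\mathcal G_n$, the keys are independent. The density of $\zeta_t$ with respect to $\nu$ is $g_{P_t,\omega_t}$ if $\theta_t=1$, and $1$ otherwise.*

### 2.1 Elevated alternatives under stopping

The Gumbel watermark has a key $(U_w)_{w\in\mathcal W}$ of independent uniforms. It outputs $\arg\max_wU_w^{1/P_w}$, and its pivot is $Y_t=U_{t,\omega_t}$. With the usual score $X_t=-\log(1-Y_t)$, the estimator (3.1) of BRK is the interval $\hat I$ maximizing $\sum_{t\in I}(X_t-1-\rho\tilde d)$. Their Theorem 3.1 shows that its error is $O_{\mathbb P}(1)$ for a fixed patch when $0<2\rho\tilde d<d$. The patch has to be fixed for this conclusion to hold.

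**Proposition 2.2.** *Take $\mathcal P=\{(0.9,0.1)\}$ and $\rho\tilde d=0.1$. Then $d>2\rho\tilde d$. Let the patch $I$ have $L=\lfloor n/4\rfloor$. Let it end at the first time after $n/2$ at which the last $\lfloor\log n\rfloor$ tokens all equal the likelier token, and at $\lfloor 3n/4\rfloor$ at the latest. Then $\mathbb P(|\hat I\triangle I|\ge\lfloor\log n\rfloor/2)\to1$.*

The reason is that elevated alternatives is a statement about the average token, whereas a stopping rule can wait for atypical tokens.

### 2.2 The information left after selection

The next definition weighs the evidence that atypical tokens carry against the time needed to wait for them.

**Definition 2.3.** A *tilt* $\pi$ is a finite list $(\pi_i,P^i,Q^i)$, where $(\pi_i)$ is a probability vector, $P^i\in\mathcal P$, and $Q^i\ll\bar P^i$ is a law on $\mathcal W$. It defines two densities on token–key pairs,
$$f_\pi(w,z)=\sum_i\pi_iQ^i_w\,g_{P^i,w}(z),\qquad q_\pi(w,z)=q_\pi(w)=\sum_i\pi_iQ^i_w.$$
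Let $H(\pi)=H(f_\pi,q_\pi)$ and $D(\pi)=\sum_i\pi_i\,\mathrm{KL}(Q^i\|\bar P^i)$. For $1\le\lambda\le\infty$, set
$$J(\lambda)=\inf_\pi\big\{H^2(\pi)+D(\pi)/\lambda\big\}.$$

The function $J$ is nonincreasing and tends to $J(\infty)$ as $\lambda\to\infty$. It satisfies
$$J(1)/\lambda\le J(\lambda)\le 2.\tag{2.1}$$
Let $f^0_\pi$ be obtained from $f_\pi$ by replacing each $Q^i$ with $\bar P^i$. This is the law of an ordinary watermarked pair whose NTP is drawn from $(\pi_i)$. Data processing gives $\mathrm{KL}(f_\pi\|f_\pi^0)\le D(\pi)$, so the triangle inequality yields
$$H^2(f^0_\pi,q_\pi)\le2\{H^2(\pi)+D(\pi)\}.\tag{2.2}$$

## 3 Single watermarked patch

Consider the writers who always produce exactly one patch $(L,R]$, with $R-L\ge n/4$. For an integer $r\ge1$, define
$$\mathcal R^{\rm stop}_n(r)=\inf_{\hat R}\ \sup_{\text{writers}}\ \mathbb P(|\hat R-R|\ge r),\qquad r_n^{\rm stop}=\min\{r:\mathcal R_n^{\rm stop}(r)\le1/4\}.$$
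The infimum is over all functions of the tokens and keys, so the verifier is not restricted to pivots. Define $\mathcal R_n^{\rm fix}$ and $r_n^{\rm fix}$ in the same way, using only writers with deterministic $L$ and $R$.

**Theorem 3.1.** *There is an absolute constant $n_0$ with the following property. For every $n\ge n_0$, every decoder and every class $\mathcal P$ with $J(\log n)\ge n^{-1/2}$,*
$$\frac1{72\,J(1)}\le r_n^{\rm fix}\le\frac{18}{J(1)},\qquad\qquad\frac1{72\,J(\log n)}\le r_n^{\rm stop}\le\frac{18}{J(\log n)}.$$
*The lower bounds hold even if $L$ is known.*

The first pair of bounds is a benchmark, in the spirit of the tests between convex sets of Le Cam (1973) and Birgé (1984). The second pair is the main assertion. Its lower bound uses the stopping rule as a rejection sampler. It rests on the familiar fact that about $e^{\mathrm{KL}}$ trials suffice to imitate another law (see Harsha et al., 2010). Here the rejected trials stay in the text, so the sampler must also leave their law almost unchanged.

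The theorem identifies the hypothesis under which the bounded error of BRK survives stopping. The score must be elevated given *each token*, and not only on average.

**Corollary 3.2.** *Fix a decoder and a class with $J(1)>0$. The following are equivalent.*

1. *$\sup_n r_n^{\rm stop}<\infty$.*
2. *$J(\infty)>0$.*
3. *There are a bounded function $h$ and $d>0$ such that $\int h(w,\cdot)\,d\nu\le0$ for all $w$, and $\int h(w,\cdot)\,g_{P,w}\,d\nu\ge d$ whenever $P\in\mathcal P$ and $\bar P_w>0$.*

By (2.1), stopping costs at most a factor of order $\log n$. The next example shows that this loss can occur. For $0<\Delta\le1/2$, write $\mathcal P_\Delta=\{P:\max_wP_w\le1-\Delta\}$.

*Example (Elevated alternatives without bounded error).* Let $\mathcal W=\{1,2,3\}$ and $\mathcal P=\mathcal P_{1/2}$. The key is a pair $(U,U')$ of independent uniforms, and the decoder outputs the least $w$ with $P_1+\dots+P_w\ge U$. Let the pivot $Y$ equal $1-U$, $U'$ and $U$ for the tokens $1$, $2$ and $3$, respectively. Under the watermark,
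$$\mathbb E Y-\tfrac12=\tfrac12\{P_1(1-P_1)+P_3(1-P_3)\}\ge\tfrac14(P_1+P_3)\ge\tfrac18 .$$
So this unbiased scheme has elevated alternatives with a bounded score. It follows that $\mathrm{TV}(f_\pi^0,q_\pi)\ge1/8$ for every tilt, and (2.2) gives $J(1)\ge1/128$.

Now give equal weights to $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$, with $Q^1=Q^2=\mathbf e_2$. Under $f_\pi$ the key is uniform, so $H(\pi)=0$, while $D(\pi)=\log2$. Hence $J(\lambda)\asymp1/\lambda$, and
$$r_n^{\rm fix}\asymp1,\qquad r_n^{\rm stop}\asymp\log n.$$

## 4 Segmenting multiple watermarked patches

The upper bounds use a penalized form of the oracle estimator (4.1) of BRK. The new ingredient is the choice of score.

**Definition 4.1.** Let $\eta>0$. A bounded function $h(w,z)$ is a *$(\lambda,\eta)$-score* if
$$\max_w\int e^{h(w,\cdot)}d\nu\le e^{-\eta},\qquad \sup_{P\in\mathcal P}\Big\{\sum_w\bar P_w\Big(\int e^{-h(w,\cdot)}g_{P,w}\,d\nu\Big)^{\lambda}\Big\}^{1/\lambda}\le e^{-\eta}.$$
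For $\lambda=\infty$, the $\lambda$-mean is read as a maximum over the $w$ with $\bar P_w>0$.

**Proposition 4.2.** *If $J(\lambda)>0$, then a $(\lambda,J(\lambda)/4)$-score exists.*

Put $X_t=h(\omega_t,\zeta_t)$. Cut the text into consecutive blocks of length $b$, the last of which may be shorter. Let $\hat A$ maximize
$$\sum_{t\in A}X_t-2\log n\cdot(\text{number of maximal intervals of }A)\tag{4.1}$$
over all unions $A$ of blocks. Its maximal intervals are the estimates $(\hat L_k,\hat R_k]$, $k\le\hat K$. Given the scores, a two-state dynamic program finds $\hat A$ in time $O(n)$ (see Csűrös, 2004). Let $I^\star$ be the least length of a patch or of a gap between two patches.

**Theorem 4.3.** *Grant Assumption 2.1. Let $h$ be a $(\lambda,\eta)$-score, and suppose that $I^\star\ge2b+4\eta^{-1}\log n$ almost surely. For an integer $r\ge1$, let $\mathcal E_L$ be the event that $\hat K=K$ and $|\hat L_k-L_k|<r+b-1$ for all $k$. Define $\mathcal E_R$ likewise for the ends. Then*
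$$\mathbb P(\mathcal E_L^c)\le \frac1n+2\,\mathbb E[K]\,e^{-\eta r},\qquad \mathbb P(\mathcal E_R^c)\le\frac2n+\big(1+n^{2/\lambda}\big)\,\mathbb E[K]\,e^{-\eta r}.$$
*If the patches are deterministic, $n^{2/\lambda}$ may be replaced by $(1-e^{-\eta b})^{-1}$.*

*Remark 4.1 (Starts and ends).* Taking $\lambda=1$ locates the starts at the rate $1/J(1)$, even when they are stopping times. Only the ends require $\lambda=\log n$.

*Remark 4.2 (Comparison with WISER).* Theorem 4.1 of BRK requires fixed patches, bounded $K$ and polynomially large $I^\star$. Here the patches may be random, $K$ may grow, and logarithmic $I^\star$ suffices. On the other hand, our score is built from the class $\mathcal P$, whereas their algorithm WISER estimates its drift from the data.

## 5 Comparison of watermarking schemes

Throughout this section, $\mathcal P=\mathcal P_\Delta$ with $0<\Delta\le1/2$.

### 5.1 Gumbel and inverse transform watermarks

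The key of the inverse transform watermark consists of a uniform variable $U$ and a uniformly random ordering of $\mathcal W$. The decoder outputs the first token at which the cumulative probability reaches $U$.

**Theorem 5.1.** *Uniformly in $\lambda\in[1,\infty]$, $\Delta$ and $V$,*
$$J^{\rm gum}(\lambda)\asymp\Delta\Big(\frac1\lambda+\Delta+\frac1V\Big),\qquad J^{\rm inv}(\lambda)\asymp\Delta.$$
*Every unbiased decoder has $J(\lambda)\le2\Delta$.*

For large $n$ and $\Delta\ge n^{-1/4}$, Theorem 3.1 therefore gives the following orders.

| Decoder | $r_n^{\rm fix}$ | $r_n^{\rm stop}$ |
|---|---|---|
| Gumbel | $\Delta^{-1}$ | $\Delta^{-1}\min\{\log n,\ \Delta^{-1},\ V\}$ |
| Inverse transform | $\Delta^{-1}$ | $\Delta^{-1}$ |

With a large dictionary, the Gumbel watermark loses the full factor $\log n$ until its error reaches $\Delta^{-2}$. For the NTP $(1-\Delta,\Delta)$, nearly all of its evidence sits on the rare token, and a long text has runs of length about $\Delta^{-1}\log n$ without that token. The inverse transform watermark leaves evidence on likely tokens too. Our proof of this uses $U$ and the rank of the token jointly, rather than the usual scalar pivot.

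### 5.2 A watermark for which stopping is free

A small change to the Gumbel decoder removes the loss, with the same key and the same pivot. The idea is to let the likeliest token lose only when its own uniform is small. It may be viewed as an unbiased relative of the red list of Kirchenbauer et al. (2023), with a very short list.

If $\max_wP_w\le1/2$, or if $P$ is a point mass, the *veto decoder* is the Gumbel decoder. Otherwise let $w^*$ be the mode of $P$, and put
$$\delta=1-P_{w^*},\qquad\gamma=\frac{\delta}{1-\delta},\qquad v^*=\arg\max_{v\ne w^*}U_v^{1/P_v},\qquad M=U_{v^*}^{\delta/P_{v^*}}.$$
The decoder outputs $v^*$ if
$$U_{w^*}<\gamma\min\{1,(M/\gamma)^{1/\gamma}\},\tag{5.1}$$
and $w^*$ otherwise. For comparison, the Gumbel decoder outputs $v^*$ when $U_{w^*}<M^{1/\gamma}$. The veto decoder does not depend on $\Delta$ or $n$.

**Theorem 5.2.** *Fix $V\ge2$ and $x>0$, and let $r=\lceil x/\Delta\rceil$.*

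1. *Every unbiased decoder satisfies $\liminf_{n}\mathcal R_n^{\rm fix}(r)\ge(1-\Delta)^{2r}$. This bound tends to $e^{-2x}$ as $\Delta\to0$.*
2. *The veto decoder is unbiased and satisfies $\lim_{\Delta\to0}\limsup_n\mathcal R_n^{\rm stop}(r)=e^{-2x}$. A linear-time verifier that uses only the pivots attains this limit.*

## 6 Conclusion

One function $J$ governs the localization of a watermarked patch. Its value at $1$ gives the rate for a fixed end, and its value at $\log n$ gives the rate for an end chosen by reading the text. Bounded error extends to the second case exactly when some score is elevated given every token. These are worst-case results under ideal keys, and we have not measured how close the stopping rules of deployed models come to the worst case. Adaptation to an unknown class $\mathcal P$ under stopping is also not addressed here.

## References

Aaronson, S. (2023). Watermarking of large language models. Talk at the Simons Institute.

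Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* 3, 259–282.

Blanchet, J. H., T. T. Cai, X. Li, H. Liu, Q. Long and W. J. Su (2026). Optimal watermark localization in mixed-source large language model texts. arXiv:2608.14906.

Bonnerjee, S., S. Roy and S. Karmakar (2025). Fast segmentation of watermarked texts from large language models through an epidemic change-point framework. arXiv:2509.21160.

Csűrös, M. (2004). Maximum-scoring segment sets. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 1, 139–150.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 42–47.

Fernandez, P., A. Chaffin, K. Tit, V. Chappelier and T. Furon (2023). Three bricks to consolidate watermarks for large language models. *IEEE WIFS*.

Harsha, P., R. Jain, D. McAllester and J. Radhakrishnan (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56, 438–449.

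Kirchenbauer, J., J. Geiping, Y. Wen, J. Katz, I. Miers and T. Goldstein (2023). A watermark for large language models. *ICML*.

Kley, T., Y. P. Liu, H. Cao and W. B. Wu (2024). Change point analysis with irregular signals. arXiv:2409.08863.

Kuditipudi, R., J. Thickstun, T. Hashimoto and P. Liang (2024). Robust distortion-free watermarks for language models. *Trans. Mach. Learn. Res.*

Lattimore, T. (2026). Refined detection for Gumbel watermarking. arXiv:2603.30017.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Li, M., J. Zhu, J. Li and C. Shi (2026). Segmenting human-LLM co-authored text via change point detection. arXiv:2605.03723.

Li, X., G. Li and X. Zhang (2024). Segmenting watermarked texts from language models. arXiv:2410.20670.

Li, X., F. Ruan, H. Wang, Q. Long and W. J. Su (2025). A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. *Ann. Statist.* 53, 322–351.

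Moustakides, G. V. (2008). Sequential change detection revisited. *Ann. Statist.* 36, 787–807.

Niesen, U. and A. Tchamkerten (2009). Tracking stopping times through noisy observations. *IEEE Trans. Inform. Theory* 55. arXiv:math/0701261.

Zhao, X., C. Liao, Y.-X. Wang and L. Li (2024). Efficiently identifying watermarked segments in mixed-source texts. arXiv:2410.03600.

# Appendix

## A Proof of Theoretical Results

We prove the four theorems in §A.1–§A.4 and the supporting statements in §A.5. The proofs of Proposition 4.2 and Theorem 4.3 do not use Theorem 3.1.

### A.1 Proof of Theorem 3.1

All $o(1)$ terms below are uniform in the decoder and the class.

**Step 1. Upper bounds.** We apply Theorem 4.3 with the score of Proposition 4.2. In both cases below $\eta\ge n^{-1/2}/4$, so the separation condition holds for large $n$.

For stopped ends, take $\lambda=\log n$, $b=1$ and $r=\lceil4/\eta\rceil$. The failure probability is at most $2/n+(1+e^2)e^{-4}<1/4$.

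For fixed ends, take $\lambda=1$, $b=\lceil1/\eta\rceil$ and $r=\lceil3/\eta\rceil$. The failure probability is at most $2/n+3e^{-3}<1/4$.

In both cases $r+b-1\le16/J(\lambda)+1\le18/J(\lambda)$, by (2.1).

**Step 2. Lower bound for a fixed end.** Given a tilt $\pi$, all writers in this proof behave as follows. They take $L=\lfloor n/4\rfloor$ and privately draw i.i.d. indices $i_t\sim(\pi_i)$. They use the NTP $P^{i_t}$ inside the patch and $q_\pi$ outside it. Put $n_1=\lceil n/2\rceil$.

Suppose $rJ(1)<1/72$ and let $m=2r$, so that $m<\sqrt n/36$. Choose $\pi$ with $m\{H^2(\pi)+D(\pi)\}\le1/36$. By (2.2), the data laws for $R=n_1$ and $R=n_1+m$ are within $\sqrt{2/36}<1/3$ in total variation. No estimate is at distance less than $r$ from both ends. The two error probabilities therefore sum to at least $2/3$, and $\mathcal R_n^{\rm fix}(r)\ge1/3$.

**Step 3. A keyless acceptance rule.** Now suppose $rJ(\log n)<1/72$, and again let $m=2r<\sqrt n/36$. Choose $\pi$ with
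$$mH^2(\pi)\le\tfrac1{36},\qquad mD(\pi)\le\tfrac1{36}\log n.$$
Consider a block of $m$ triples $(i_t,\omega_t,\zeta_t)$. Inside the patch its law $\mathbb W$ is the $m$-fold product of $\pi_i\bar P^i_wg_{P^i,w}(z)$. Let $\mathbb T$ be the $m$-fold product of $\pi_iQ^i_wg_{P^i,w}(z)$. The ratio
$$\Lambda=\frac{d\mathbb T}{d\mathbb W}=\prod_t \frac{Q^{i_t}_{\omega_t}}{\bar P^{i_t}_{\omega_t}}$$
does not involve the keys, so the writer can compute it.

We have $\mathbb E_{\mathbb T}\log\Lambda=mD(\pi)$ and $\mathbb E_{\mathbb T}(\log\Lambda)_-=\mathbb E_{\mathbb W}[\Lambda(\log\Lambda)_-]\le1/e$. Markov's inequality gives
$$\delta:=\mathbb T(\Lambda>n^{1/4})\le\frac{4\{mD(\pi)+1/e\}}{\log n}\le\frac19+o(1).$$
Using a private coin, accept a block with probability
$$a=n^{-1/3}\Lambda\,\mathbf 1\{\Lambda\le n^{1/4}\}\le n^{-1/12}.$$
The overall acceptance probability is $p=\mathbb E_{\mathbb W}a=n^{-1/3}(1-\delta)$.

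An accepted block has law $\mathbb T(\cdot\mid\Lambda\le n^{1/4})$. Under $\mathbb T$, the tokens and keys have law $f_\pi^{\otimes m}$. Hence the tokens and keys of an accepted block are within $\delta+\sqrt{mH^2(\pi)}\le\delta+1/6$ of $q_\pi^{\otimes m}$ in total variation.

A rejected block has density $(1-a)/(1-p)$ with respect to $\mathbb W$. Its $\chi^2$-divergence from $\mathbb W$ is
$$\chi^2=\frac{\mathrm{Var}_{\mathbb W}(a)}{(1-p)^2}\le\frac{n^{-1/12}p}{(1-p)^2}.\tag{A.1}$$

**Step 4. Two writers.** After time $n_1$, divide the text into blocks of length $m$, and let $N=\lfloor n/(4m)\rfloor\ge\sqrt n$. The first writer ends the patch *after* the first accepted block, whose index we call $T$. The second writer privately draws $T$ from the geometric law with parameter $p$, and ends the patch *before* block $T$. Each ends the patch after block $N$ if it has not ended earlier. Both satisfy Assumption 2.1, and for both, $\mathbb P(T=k)=p(1-p)^{k-1}$ when $k\le N$.

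Condition on $T=k\le N$. The two ends are then deterministic and $2r$ apart. Under either writer the blocks are independent. Each of the first $k-1$ blocks has the rejected law for the first writer and the law $\mathbb W$ for the second. Block $k$ is an accepted block for the first writer and a human block for the second. The remaining data have the same law under both. The two conditional data laws are therefore within
$$\sqrt{(k-1)\chi^2}+\delta+\tfrac16$$
in total variation.

Average over $k$, using Jensen's inequality and the geometric mean value $1/p$. The two error probabilities sum to at least
$$1-(1-p)^N-\sqrt{\chi^2/p}-\delta-\tfrac16\ \ge\ \tfrac{13}{18}-o(1).$$
Here we used (A.1) and $pN\to\infty$. Thus $\mathcal R_n^{\rm stop}(r)\ge1/3$ for large $n$. ∎

### A.2 Proof of Theorem 4.3

Put $Z_t=(2\theta_t-1)X_t$ and $Z(B)=\sum_{t\in B}Z_t$. Let $c_t=\mathbb E[e^{-Z_t}\mid\mathcal G_n]$.

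**Step 1. Two likely events.** By Lemma 2.1, $c_t$ is $\mathcal G_t$-measurable, and $c_t\le e^{-\eta}$ when $\theta_t=0$. Definition 4.1 and Jensen's inequality give
$$\mathbb E[e^{-Z_t}\mid\mathcal F_{t-1}]\le e^{-\eta},\qquad\mathbb E[c_t^\lambda\mid\mathcal G_{t-1}]\le e^{-\lambda\eta}\quad(\lambda<\infty).\tag{A.2}$$
Apply Ville's inequality at level $n^2$ from each of the $n$ starting points. Each of the events
$$\Omega_1=\big\{Z(B)>\eta|B|-2\log n\ \text{ for all intervals }B\big\},$$
$$\Omega_2=\Big\{\prod_{t\in B}c_t\le n^{2/\lambda}e^{-\eta|B|}\ \text{ for all intervals }B\Big\}$$
then has probability at least $1-1/n$. If $\lambda=\infty$, then $\Omega_2$ holds almost surely.

**Step 2. The maximizer on $\Omega_1$.** Add an empty block, always labelled $0$, at each end of the text. For a true endpoint $s$, let $s^-\le s\le s^+$ be the nearest block boundaries.

Define a *reference* labelling of the blocks as follows. A block on which $\theta_t$ is constant receives that value. A block containing both values receives its label from $\hat A$. Since $I^\star>2b$, the reference labelling has $K$ patches, and each endpoint $s$ has moved to $s^-$ or $s^+$. Call its maximal constant runs *stretches*. A *piece* is a maximal run of blocks within one stretch on which $\hat A$ disagrees with the reference. A piece contains no mixed or empty block.

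Let $B$ be a piece. Suppose that $j$ of its two neighbouring blocks have an $\hat A$-label different from that of $B$. Relabelling $B$ changes (4.1) by $Z(B)+2(j-1)\log n$, so optimality gives
$$Z(B)\le2(1-j)\log n.$$
On $\Omega_1$ this excludes $j=2$. If $B$ were a whole stretch, it would be neither the first nor the last. Then $|B|\ge I^\star-2b$ and $Z(B)>2\log n$, which is also excluded.

So $B$ has a neighbour in its own stretch, and that neighbour has the opposite $\hat A$-label. It follows that $j=1$ and $Z(B)\le0$. The other neighbour has the same $\hat A$-label as $B$. By maximality of $B$ it lies in the adjacent stretch, where it agrees with the reference.

Thus $\hat A$ arises from the reference by shifting each boundary across at most one piece, and no stretch disappears. In particular, $\hat K=K$. If the estimate of an endpoint $s$ is off by $r+b-1$ or more, then there is a piece $B$ with $|B|\ge r$ and $Z(B)\le0$. It is either a *forward* piece $(s^+,t]$ or a *backward* piece $(t,s^-]$.

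**Step 3. Forward pieces.** The event that a given $s$ is a start belongs to $\mathcal F_s$, and so does the event that it is an end. By (A.2) and Ville's inequality,
$$\mathbb P\big(Z((s^+,t])\le0\text{ for some }t\ge s^++r\ \big|\ \mathcal F_{s^+}\big)\le e^{-\eta r}.$$
Summing over $s$ gives $\mathbb E[K]e^{-\eta r}$ for the starts, and the same for the ends.

**Step 4. Backward pieces.** Condition on $\mathcal G_n$. This fixes the endpoints, the $c_t$ and the event $\Omega_2$. By Lemma 2.1,
$$N_j=\prod_{t\in(s^--j,\,s^-]}\frac{e^{-Z_t}}{c_t}$$
is a martingale in $j$ with $N_0=1$. A backward piece $B$ with $Z(B)\le0$ forces $N_{|B|}\ge\prod_{t\in B}c_t^{-1}$.

Let $|B|\ge r$. At a start, $B$ consists of human tokens, so this product is at least $e^{\eta r}$. At an end, it is at least $n^{-2/\lambda}e^{\eta r}$ on $\Omega_2$. Ville's inequality gives the contributions $\mathbb E[K]e^{-\eta r}$ and $n^{2/\lambda}\mathbb E[K]e^{-\eta r}$. This proves the two main bounds.

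If the patches are deterministic, (A.2) gives $\mathbb P(Z(B)\le0)\le e^{-\eta|B|}$ for each possible backward piece. At a given end, the possible lengths are at least $r$ and are spaced $b$ apart. A union bound gives $Ke^{-\eta r}/(1-e^{-\eta b})$, which proves the last claim. ∎

### A.3 Proof of Theorem 5.1

For $w\ne v$, write $P^{w,v}=(1-\Delta)\mathbf e_w+\Delta\mathbf e_v$. These are the extreme points of $\mathcal P_\Delta$.

**Step 1. Unbiased decoders.** Draw $(w,v)$ uniformly among the ordered pairs, use the NTP $P^{w,v}$, and take $Q=P^{w,v}$. Then $D(\pi)=0$ and $q_\pi$ is uniform. The pair $(\omega,\zeta)$ has law $f_\pi$, and the pair $(w,\zeta)$ has law $q_\pi$. They differ with probability $\Delta$, so
$$\mathrm{TV}(f_\pi,q_\pi)\le\Delta.\tag{A.3}$$
Hence $J(\lambda)\le2\Delta$.

**Step 2. Gumbel, upper bound.** Put $E_v=-\log U_v$ and $\gamma=\Delta/(1-\Delta)\le2\Delta$. Use the same pairs, but now with $Q=\mathbf e_w$. Then $D(\pi)=-\log(1-\Delta)\le2\Delta$. Under $f_\pi$, given the token $w$, the key has density
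$$\frac1{V-1}\sum_{v\ne w}(1+\gamma)\mathbf 1\{E_v>\gamma E_w\}.$$
Under $\nu$ each summand has mean $1$ and variance $\gamma$. Two distinct summands have covariance $(1+\gamma)^2/(1+2\gamma)-1\le\gamma^2$. Therefore $H^2(\pi)\le\chi^2(f_\pi\|q_\pi)\le\gamma/(V-1)+\gamma^2$, as required.

**Step 3. Gumbel, lower bound.** We use the standard description of an exponential race (compare Fernandez et al., 2023). Given $\omega=w$,
$$E_w=P_w\tau,\qquad E_v=P_v\tau+E_v'\quad(v\ne w),\tag{A.4}$$
where $\tau$ and the $E_v'$ are independent standard exponentials. Since $J(\lambda)\ge\max\{J(1)/\lambda,J(\infty)\}$, three estimates suffice. Let $\pi$ be any tilt.

*(a) $J(1)\gtrsim\Delta$.* Let $A=\{E_\omega\le\Delta\}$, and let $\varphi(p)=p(1-e^{-\Delta/p})$ with $\varphi(0)=0$. Under the watermark with NTP $P$, the event $A$ has probability $\sum_w\varphi(P_w)$. We have $\varphi'(p)=1-(1+\Delta/p)e^{-\Delta/p}$. So $\varphi$ is concave, and $\varphi'\le1-2/e$ on $[1-\Delta,1]$. Minimizing over the extreme points gives
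$$f^0_\pi(A)\ge\varphi(1-\Delta)+\varphi(\Delta)\ge\varphi(1)+\Delta/e.$$
Also $q_\pi(A)=\varphi(1)\le\Delta$. By (1.1), $H(f^0_\pi,q_\pi)\ge\sqrt\Delta\,(\sqrt{1+1/e}-1)$. The claim follows from (2.2).

*(b) $J(\infty)\gtrsim\Delta^2$.* For $A=\{E_\omega>1\}$ we have $q_\pi(A)=e^{-1}$ and $f_\pi(A)\le e^{-1/(1-\Delta)}\le e^{-1-\Delta}$. By (1.1), $H(\pi)\ge\Delta/4$.

*(c) $J(\infty)\gtrsim\Delta/V$.* By (b), we may assume $V\Delta\le1$. Let $A=\{E_v>\Delta\text{ for all }v\ne\omega\}$, so that $q_\pi(A)=e^{-(V-1)\Delta}\ge1/e$. Given $\omega=w$ and $\tau$, the watermarked probability of $A$ is
$$q_\pi(A)\exp\Big\{\sum_{v\ne w}\min(\Delta,P_v\tau)\Big\}\ge q_\pi(A)\{1+\Delta\min(1,\tau)\}.$$
The inequality uses $\sum_{v\neq w}P_v\ge\Delta$. Since $\mathbb E\min(1,\tau)=1-1/e$, we get $q_\pi(A^c)-f_\pi(A^c)\ge\Delta/5$. Also $q_\pi(A^c)\le V\Delta$. By (1.1), $H(\pi)\ge\sqrt{\Delta/V}/10$.

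**Step 4. Inverse transform.** Generate the ordering by sorting i.i.d. uniform marks $(\sigma_v)$. Adding the marks to the key does not change the densities $g_{P,w}$, so it does not change $J$.

Given $\omega=w$, the marks remain i.i.d. uniform, and
$$U=B(\sigma_w)+P_wU',\qquad B(s)=\sum_{v\ne w}P_v\mathbf 1\{\sigma_v<s\},$$
where $U'$ is an independent uniform. Fix $y<\Delta/2$ and let $F(s)=\mathbb P(B(s)\le y)$, which is nonincreasing in $s$. The variable $B(1/2)$ is symmetric about $(1-P_w)/2>y$, so $F(1/2)\le1/2$. A random subset with inclusion probability $3/4$ is distributed as the union of two independent subsets with inclusion probability $1/2$. Hence
$$F(3/4)\le F(1/2)^2\le F(1/2)/2.$$

Let $A_1=\{U\le\Delta/2,\ \sigma_\omega<1/2\}$ and $A_2=\{U\le\Delta/2,\ \sigma_\omega>3/4\}$. Condition on $\omega=w$ and $U'$, and take $y=\Delta/2-P_wU'$. Then $A_1$ has probability at least $F(1/2)/2$, and $A_2$ has probability at most $F(3/4)/4$. So every tilt satisfies $4f_\pi(A_2)\le f_\pi(A_1)$.

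On the other hand, $q_\pi(A_1)=\Delta/4$ and $q_\pi(A_2)=\Delta/8$. By (1.1),
$$3H(\pi)\ge2\sqrt{q_\pi(A_2)}-\sqrt{q_\pi(A_1)}=\big(2^{-1/2}-2^{-1}\big)\sqrt\Delta .$$
Thus $J(\infty)\gtrsim\Delta$, and Step 1 gives the matching upper bound. ∎

### A.4 Proof of Theorem 5.2

**Step 1. The lower bound.** Take $L=0$. Inside the patch use independent uniformly chosen NTPs $P^{w,v}$, and outside it use uniform tokens. Let $p_j$ be the density of the data when the end is $R_j=\lceil n/2\rceil+2rj$, for $0\le j\le N=\lfloor n/(8r)\rfloor$. By (A.3) and a coordinatewise coupling, $\mathrm{TV}(p_j,p_{j-1})\le1-(1-\Delta)^{2r}$. The events $\{|\hat R-R_j|<r\}$ are disjoint, so
$$\sum_{j=0}^N p_j(|\hat R-R_j|<r)\le\int\max_jp_j\le1+\sum_{j=1}^N\int(p_j-p_{j-1})_+\le1+N\{1-(1-\Delta)^{2r}\}.$$
Divide by $N+1$ and let $n\to\infty$. This proves part 1.

**Step 2. The law of the veto decoder.** Suppose $1/2<\max_wP_w<1$. By the exponential race, $U_{w^*}$, $M$ and $v^*$ are independent. Moreover, $M$ is uniform and $\mathbb P(v^*=v)=P_v/\delta$. The event (5.1) has probability
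$$\gamma(1-\gamma)+\int_0^\gamma\gamma(u/\gamma)^{1/\gamma}du=\gamma(1-\gamma)+\frac{\gamma^3}{1+\gamma}=\delta.$$
So the decoder is unbiased.

Note that $\Delta\le\gamma\le1$ and $U_{v^*}\ge M$. For the pivot $Y=U_\omega$ and any $v\ne w^*$ with $P_v>0$,
$$\mathbb P(Y\le\Delta\mid\omega=w^*)=(1+\gamma)\int_0^\Delta\gamma(u/\gamma)^\gamma du=\gamma^2(\Delta/\gamma)^{1+\gamma},$$
$$\mathbb P(Y\le\Delta\mid\omega=v)\le\frac1\delta\int_0^\Delta\gamma(u/\gamma)^{1/\gamma}du=\gamma^2(\Delta/\gamma)^{1+1/\gamma}.$$
Both are at most $\Delta\,\gamma^{-\gamma}\cdot\gamma\Delta^\gamma$. Put $\epsilon=1/\log(1/\Delta)$. Since $\gamma^{-\gamma}\le e^{1/e}$ and $\gamma\Delta^\gamma\le\epsilon/e$, we obtain
$$\mathbb P(Y\le\Delta\mid\omega=w)\le\epsilon\Delta\qquad\text{whenever }P_w>0.\tag{A.5}$$
If $\max_wP_w\le1/2$, the left side equals $\Delta^{1/P_w}\le\Delta^2\le\epsilon\Delta$, by (A.4). So (A.5) holds on all of $\mathcal P_\Delta$.

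**Step 3. The verifier.** Call a token *red* if $Y\le\Delta$. Let $\kappa=\frac12\log(1/\epsilon)$, which tends to infinity as $\Delta\to0$. Give red tokens the score $-\kappa$, and all other tokens the score $\Delta/2$. By (A.5), both integrals in Definition 4.1 are at most $e^{-\Delta/2}+\Delta\sqrt\epsilon$. For small $\Delta$ this is at most $e^{-\Delta/4}$, so we have an $(\infty,\Delta/4)$-score.

Apply (4.1) with $b=1$, and use §A.2 with radius $\lceil\kappa/\Delta\rceil$. Outside an event of probability $2/n+2e^{-\kappa/4}$, the following hold: $\hat K=1$, $|\hat R-R|<\kappa/\Delta$, and the sum of the $Z_t$ between $R$ and $\hat R$ is nonpositive. By Lemma 2.1 and (A.5), outside a further event of probability $\kappa\epsilon$, none of the last $\lfloor\kappa/\Delta\rfloor$ tokens of the patch is red.

Suppose that neither exceptional event occurs. If $\hat R<R$, the sum would be positive, so $\hat R\ge R$. The scores on $(R,\hat R]$ have a nonnegative sum, and the positive ones total less than $\kappa/2$. So this interval contains no red token.

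The shifted estimate $\hat R-r+1$ can therefore err by $r$ or more only if $R$ is followed by $2r-1$ tokens that are not red. By Lemma 2.1, this has probability at most $(1-\Delta)^{2r-1}$. Hence
$$\limsup_n\mathcal R_n^{\rm stop}(r)\le(1-\Delta)^{2r-1}+2e^{-\kappa/4}+\kappa\epsilon\longrightarrow e^{-2x}\qquad(\Delta\to0).$$
Part 1 gives the reverse inequality. ∎

### A.5 Additional propositions

*Proof of Lemma 2.1.* Given $\xi$, the tokens and keys have joint density
$$\prod_{t:\theta_t=1}\bar P_{t,\omega_t}\,g_{P_t,\omega_t}(\zeta_t)\prod_{t:\theta_t=0}P_{t,\omega_t}.$$
Neither $\theta_t$ nor $P_t$ involves the keys. For fixed tokens, the density therefore factorizes as claimed. ∎

*Proof of Proposition 2.2.* By (A.4), given a token of probability $p$, the pivot has distribution function $y^{1/p}$. The score then has mean $\phi(1/p)$, where $\phi(x)=\sum_{k\ge1}\{1/k-1/(k+x)\}$. This function is concave, with $\phi(1)=1$, $\phi'(1)=\pi^2/6-1$, $\phi(2)=3/2$ and $\phi(10)>2.9$. Hence $1.05<\phi(10/9)<1.08$, and
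$$d=0.9\,\phi(10/9)+0.1\,\phi(10)-1>0.2.$$

Let $m=\lfloor\log n\rfloor$. A block of $m$ watermarked tokens is the stop string with probability $0.9^m\ge n^{-0.11}$. There are of order $n/m$ disjoint blocks available, so the patch ends with the stop string with probability tending to one.

Condition on such a text. By Lemma 2.1, the variables $X_t-1.1$, $t>R-m$, are independent. Their means are at most $-0.02$, and their variances are at most an absolute constant $\sigma^2$. For the centred partial sums $S_j$, the Hájek–Rényi inequality states that $\mathbb P(\max_{j\ge k}|S_j|/j\ge y)\le2\sigma^2/(ky^2)$. So, with probability $1-O(1/m)$,
$$\sum_{t\in(R-m,u]}(X_t-1.1)<0\qquad\text{for all }u\ge R-m/2.$$
If $\hat I=(s,u]$ satisfied $|\hat I\triangle I|<m/2$, we would have $s<R-m$ and $u>R-m/2$. The interval $(s,R-m]$ would then have a larger sum than $\hat I$, a contradiction. ∎

*Proof of Proposition 4.2.* Let $\Psi$ be the set of functions $\psi(w,z)$ with values in $[1/2,2]$. It is convex and weakly compact in $L^2(\text{counting measure}\otimes\nu)$. Define
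$$\Phi(\psi,\pi)=\sum_w\int\big\{f_\pi(1-1/\psi)+q_\pi(1-\psi)\big\}\,d\nu+D(\pi)/\lambda.$$
For numbers $f,q\ge0$,
$$\max_{1/2\le u\le2}\{f(1-1/u)+q(1-u)\}\ge\tfrac12(\sqrt f-\sqrt q)^2.$$
Indeed, if $\sqrt{f/q}\in[1/2,2]$, this choice of $u$ gives $(\sqrt f-\sqrt q)^2$. If $f\ge4q$, take $u=2$ and use $\sqrt{fq}\ge2q$. The case $q\ge4f$ is symmetric. Hence $\max_\psi\Phi(\psi,\pi)\ge J(\lambda)/2$ for every tilt.

We use the minimax theorem of Fan (1953) in the following form. Suppose that a real function is concave and upper semicontinuous in its first argument, which ranges over a compact convex set. Suppose also that it is affine under mixtures in its second argument, which ranges over a set closed under mixtures. Then $\max\inf=\inf\max$.

Here $\Phi$ is concave and norm continuous in $\psi$, hence weakly upper semicontinuous. Tilts can be mixed by concatenating their lists, and $\Phi$ is affine under this operation. So a single $\psi$ satisfies $\Phi(\psi,\pi)\ge J(\lambda)/2$ for all $\pi$.

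Put $\alpha_w=\int\psi(w,\cdot)\,d\nu$ and $\beta_{P,w}=\int\psi(w,\cdot)^{-1}g_{P,w}\,d\nu$. Apply the last inequality to a tilt with a single entry $(P,Q)$, and use $1-u\le-\log u$. This gives
$$-\sum_wQ_w\log(\alpha_w\beta_{P,w})+\mathrm{KL}(Q\|\bar P)/\lambda\ge J(\lambda)/2.$$
For finite $\lambda$, the choice $Q_w\propto\bar P_w(\alpha_w\beta_{P,w})^\lambda$ yields
$$\Big\{\sum_w\bar P_w(\alpha_w\beta_{P,w})^\lambda\Big\}^{1/\lambda}\le e^{-J(\lambda)/2}.$$
For $\lambda=\infty$, point masses $Q$ give the same conclusion. Now set $\eta=J(\lambda)/4$ and $h(w,z)=\log\{\psi(w,z)/\alpha_w\}-\eta$. Then $\int e^{h}d\nu=e^{-\eta}$ and $\int e^{-h}g_{P,w}\,d\nu=e^\eta\alpha_w\beta_{P,w}$, so $h$ is a $(\lambda,\eta)$-score. ∎

*Proof of Corollary 3.2.* By (2.1), Theorem 3.1 applies for all large $n$. Since $J(\log n)$ decreases to $J(\infty)$, statements 1 and 2 are equivalent. If $J(\infty)>0$, Proposition 4.2 and Jensen's inequality give statement 3 with $d=J(\infty)/4$. Conversely, statement 3 gives $d\le2\|h\|_\infty\mathrm{TV}(f_\pi,q_\pi)\le2\|h\|_\infty H(\pi)$ for every tilt, so $J(\infty)>0$. ∎
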